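# Gibbs Relabeling at Finite Blocklength: Label Overhead Versus Total Redundancy in the Fully Active Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gibbs-relabeling method (GRM) of Wang and Gündüz conveys a sampled component label and then applies a Gaussian code. As the blocklength $n$ grows, it attains the rate-distortion function of a Gaussian mixture on the fully active distortion interval. We determine the finite-blocklength cost of this architecture for every non-Gaussian finite mixture and every distortion in the interior of that interval, with variable-length coding and common randomness. The label may be inexact and may point to any Gaussian model that stays active in a fixed fraction of the directions. The second stage may be any code.

The label overhead, which counts both simulation cost and inexactness, is at least $\frac12\log n-O(1)$ nats per block. If it is limited to $\frac12\log n+\xi$, with $\xi$ above a constant, the least total redundancy is $\log\bigl(n/\min\{\xi,\sqrt n\}\bigr)+O(1)$, and an exact posterior label attains it. Thus the cheapest labels double the optimal redundancy $\frac12\log n$, and recovering the optimum requires a label overhead of order $\sqrt n$. When the second stage is a dithered lattice quantizer with a Wiener filter whose eigenvalues stay away from $0$ and $1$, and the label does not use the dither, the least redundancy is $(1+o(1))\log n$.

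## I. Introduction

A standard way to compress a Gaussian mixture model (GMM) is to send a class label and then use a code designed for the Gaussian law of that class [2], [3]. Wang and Gündüz [1] showed that this architecture can be exactly optimal under mean-squared error. Their Gibbs-relabeling method (GRM) draws the label $T$ from its posterior and conveys it by channel simulation at rate $I(X;T)$. It attains the rate-distortion function $R(D)$ whenever reverse water-filling is active in every direction of every component.

This optimality is asymptotic in the blocklength $n$. Two extensions are proposed in [1]: realizing the Gaussian stage at finite blocklength by lattice or dithered quantization, and relaxing the exactness of the simulation. We ask how much these extensions can achieve.

Each stage is well understood in isolation. Exact channel simulation costs at most a logarithmic amount more than the mutual information [4]. For $n$ uses of a nonsingular channel, the excess is $(\frac12+o(1))\log n$ under mild conditions [5], [6], and the one-shot cost is now known within a constant [7]–[9]. The same term $\frac12\log n$ governs the redundancy of single-stage lossy coding; see [10] for finite alphabets and [8], [11] for recent work.

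Adding the two costs suggests a redundancy of $\log n$ for GRM, but this is not a converse. An inexact label might be cheaper. The second stage might also recover what the first wasted, because the label message reveals more about the source than the value of the label does.

We show that inexactness gains at most a constant, and that the loss can be recovered only at an exponential price. Write $\Delta$ for the label overhead and $\rho$ for the total redundancy, both in nats per block. Up to constants, the optimal trade-off is

$$
\Delta=\tfrac12\log n+\xi,\qquad \rho=\log n-\log\xi,\qquad 1\le\xi\le\sqrt n. \tag{1}
$$

The reason is geometric. An efficient stage confines the source block to a shell of constant thickness in a statistic that would otherwise fluctuate on the scale $\sqrt n$. This costs $\frac12\log n$. For a non-Gaussian mixture the shells of the two stages are transversal, so their costs add. Thickening the first shell to width $\xi$ adds about $\xi$ to the label and removes only $\log\xi$ from the total.

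GRM is related to successive refinement [12]. The redundancy of layered codes was considered in [13], and [14] shows that, for certain sources, both layers can attain their optimal dispersion under an excess-distortion criterion. To our knowledge, the trade-off (1) has not appeared in that literature.

For a non-Gaussian GMM in the interior of the fully active interval, we contribute the following.

- We prove the converse part of (1) for arbitrary labels and second stages, assuming that the Gaussian models are active in a fixed fraction of the directions. The main tool is a two-dimensional anti-concentration bound that is uniform over these models.
- We attain (1) with an exact posterior label. The encoder forms a list of posterior samples and lets the second stage choose among them with harmonic weights.
- We show that a dithered lattice stage with a nondegenerate Wiener filter cannot exploit the trade-off. Over all labels that do not use the dither, all lattices and all entropy coders, its least redundancy lies between $\log n-\log\log n-O(1)$ and $\log n+O(1)$.

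Section II defines the codes. Section III establishes the trade-off, Section IV treats lattice quantization, and Section V concludes. Two lemmas are proved in the appendices.

## II. Problem Formulation

### A. Source and Distortion Measure

The source is i.i.d. on $\mathbb R^d$ with density

$$
f=\sum_{k=1}^K\pi_k\,\mathcal N(\mu_k,\Sigma_k),\qquad \pi_k>0,\quad\Sigma_k\succ0,
$$

and latent label $T$. Let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme eigenvalues among all the $\Sigma_k$. Throughout, we assume that **$f$ is not a Gaussian density** and that

$$
0<\theta:=D/d<\lambda_{\min}.
$$

Rates are in nats. By [1, Corollary 2],

$$
R(D)=h(X)-\tfrac d2\log(2\pi e\theta)=I(X;T)+R_{X|T}(D). \tag{2}
$$

We view a block $X^n$ as a vector in $\mathbb R^N$, where $N=nd$. Its density is $F=f^{\otimes n}$. Put $\psi=-\log f$ and $\Psi=-\log F$, and let $\varphi$ be the density of $\mathcal N(0,\theta I_N)$.

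### B. Two-Stage Codes

A *two-stage code* has common randomness $U$ independent of $X^n$. The encoder computes a label $L$ and a message $M$, which are countably valued functions of $(X^n,U)$. The decoder computes $\widehat X^n$ from $(U,L,M)$, and we require $\mathbb E\|X^n-\widehat X^n\|^2\le nD$. The *total redundancy* is

$$
\rho:=H(L,M\mid U)-nR(D). \tag{3}
$$

Replacing entropies by optimal prefix-code lengths adds at most $\log2$ per stage. Every variable-length code is included, by taking $L$ constant.

Each value of $(U,L)$ also specifies a Gaussian model $g=\mathcal N(m,S)$ on $\mathbb R^N$ with $S\succeq\theta I$. This restriction is natural: raising an eigenvalue to the water level $\theta$ does not change the water-filling code. The model need not be a product of mixture components. The *label overhead* is

$$
\Delta:=\mathbb E\,D_{\rm KL}\bigl(P_{X^n|U,L}\,\big\|\,g\bigr)=H(L\mid U)-\mathbb E\log g(X^n)-nh(X). \tag{4}
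$$

If $g$ depends only on $L$, then

$$
\Delta=\bigl[H(L\mid U)-I(X^n;L)\bigr]+\mathbb E\,D_{\rm KL}\bigl(P_{X^n|L}\,\big\|\,g\bigr).
$$

The first term is the overhead of simulating the label, and the second measures its inexactness.

We call the label *exact* if $(X^n,L)$ has the law of $(X^n,T^n)$ and $g$ is the corresponding product of components. This is the label of GRM. In that case $\Delta=H(L\mid U)-nI(X;T)$.

### C. Active Models

The Wiener filter of a model is $G:=I-\theta S^{-1}$. It satisfies $0\preceq G\preceq I$ and vanishes exactly in the inactive directions. Fix

$$
0<\eta\le1-\theta/\lambda_{\min}.
$$

A code is *$\eta$-active* if all its models satisfy

$$
\operatorname{tr}G\ge\eta N. \tag{5}
$$

Thus the label leaves a nonvanishing part of the description to the second stage. Every code with an exact label is $\eta$-active. Define

$$
\rho_n(\xi):=\inf\bigl\{\rho:\ \text{the code is $\eta$-active and }\Delta\le\tfrac12\log n+\xi\bigr\}.
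$$

The letter $c$ denotes a positive constant that depends only on $(f,D,\eta)$ and may change from line to line.

## III. Label Overhead and Total Redundancy

### A. The Optimal Trade-off

**Theorem 1 (Finite-blocklength trade-off).** *Let $f$ be a non-Gaussian finite GMM, let $0<D/d<\lambda_{\min}$, and let $0<\eta\le1-\theta/\lambda_{\min}$. There is a constant $c_0=c_0(f,D,\eta)\ge1$ such that the following hold for all $n\ge1$.*

1. *Every two-stage code, whether $\eta$-active or not, satisfies*
$$
\Delta\ge\tfrac12\log n-c_0,\qquad \rho\ge\tfrac12\log n-c_0 .
$$
2. *For every $\xi\ge c_0$,*
$$
\Bigl|\rho_n(\xi)-\log\frac{n}{\min\{\xi,\sqrt n\}}\Bigr|\le c_0. \tag{6}
$$
*The upper bound in (6) is achieved with an exact label.*

In particular, the least redundancy of unrestricted codes is $\frac12\log n+O(1)$. An $\eta$-active code can attain it only if $\Delta=\Omega(\sqrt n)$. A label budget $\Delta\le n^\alpha$, with $0<\alpha\le\frac12$, gives least redundancy $(1-\alpha)\log n+O(1)$ as $n\to\infty$.

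### B. Converse

Let $\beta=\mathbb E\|X\|^2+1$ and $\mathcal K=\{x\in\mathbb R^N:\|x\|^2\le\beta n\}$. By Chebyshev's inequality, $P(X^n\notin\mathcal K)\le c/n$.

The next lemma expresses the transversality of the two shells. It is the only step that uses the non-Gaussianity of $f$.

**Lemma 1 (Uniform anti-concentration).** *Let $\widetilde X\sim\mathcal N(m,\theta I_N)$ with arbitrary $m$. Let $q$ and $Q$ be polynomials of degree at most two such that*

$$
\|\nabla^2q\|\le1/\theta,\qquad \nabla^2Q=G/\theta,\qquad 0\preceq G\preceq I,\qquad\operatorname{tr}G\ge\eta N.
$$

*Put $W=\Psi+q$. For all intervals $I_1,I_2$ of length one,*

$$
P\bigl(\widetilde X\in\mathcal K,\ W(\widetilde X)\in I_1\bigr)\le c/\sqrt n, \tag{7}
$$

$$
P\bigl(\widetilde X\in\mathcal K,\ W(\widetilde X)\in I_1,\ Q(\widetilde X)\in I_2\bigr)\le c/n. \tag{8}
$$

*Proof.* See Appendix A. ∎

We combine it with a standard change of measure; compare [15, Lemma 47] and [6].

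**Lemma 2 (Change of measure).** *Let $P,P'$ be probability measures with $dP\le e^w\,dP'$. Then $P(w\le t)\le e^t$. If also $P'(\mathcal A,\,w\in I)\le\varepsilon$ for a set $\mathcal A$ and every unit interval $I$, then $P(\mathcal A,\,w\le t)\le2\varepsilon e^t$.*

*Proof.* The first claim is immediate. For the second, the interval $(t-j-1,t-j]$ contributes at most $\varepsilon e^{t-j}$. Sum over $j\ge0$. ∎

*Proof of the lower bounds in Theorem 1.* We will use the following observation three times. Suppose that $0\le\tau\le\log n$ and that a random variable $V$ satisfies, for all $t$,

$$
P(V\le t)\le e^t,\qquad P(X^n\in\mathcal K,\,V\le t)\le ce^{t-\tau}. \tag{9}
$$

Then

$$
\mathbb E(\tau-V)_+=\int_{-\infty}^\tau P(V\le t)\,dt\le1+\int_0^\tau\Bigl(ce^{t-\tau}+\frac cn\Bigr)dt\le c. \tag{10}
$$

Write $p$ for the conditional probability mass functions given $U$. For each value of $(U,L,M)$, define on all of $\mathbb R^N$

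$$
a(x)=\log\frac{F(x)}{p(L|U)\,g(x)},\qquad b(x)=\log\frac{F(x)}{p(L,M|U)\,\varphi(x-\widehat X^n)} .
$$

Let $A=a(X^n)$ and $B=b(X^n)$. By (2)–(4) and the distortion constraint,

$$
\mathbb EA=\Delta,\qquad\mathbb EB\le\rho .
$$

The encoder is deterministic given $U$. Hence the density of $X^n$ given $(U,L)$ is at most $e^{a}g$, and its density given $(U,L,M)$ is at most $e^{b}\varphi(\cdot-\widehat X^n)$. Lemma 2 gives $P(A\le t)\le e^t$ and $P(B\le t)\le e^t$.

*One shell.* Since $S\succeq\theta I$, the model $g$ is a mixture of Gaussian laws with covariance $\theta I$. Moreover, $-a=\Psi+q$ with $\|\nabla^2q\|=\|S^{-1}\|\le1/\theta$. Averaging (7) over this mixture shows that $g$ gives mass at most $c/\sqrt n$ to $\mathcal K\cap\{a\in I\}$, for every unit interval $I$.

By Lemma 2, $A$ satisfies (9) with $\tau=\frac12\log n$. The same argument applies to $B$, with $\varphi(\cdot-\widehat X^n)$ in place of $g$. Therefore

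$$
\mathbb E\bigl(\tfrac12\log n-A\bigr)_+\le c,\qquad\mathbb E\bigl(\tfrac12\log n-B\bigr)_+\le c. \tag{11}
$$

This proves part 1.

*Thickness of the first shell.* Now let the code be $\eta$-active with $\Delta\le\frac12\log n+\xi$, where $\xi\ge1$. Put $J=\lfloor A-\frac12\log n\rfloor$. By (11),

$$
\mathbb E|J|\le\bigl(\Delta-\tfrac12\log n\bigr)+2\,\mathbb E\bigl(\tfrac12\log n-A\bigr)_++1\le\xi+c.
$$

Among laws on the nonnegative integers with a given mean, the geometric law has the largest entropy. Allowing one more bit for the sign gives

$$
H(J)\le\log(1+\mathbb E|J|)+2\le\log\xi+c. \tag{12}
$$

*Two shells.* Fix a value of $(U,L,M)$. The difference $Q=b-a$ is quadratic, with Hessian $\theta^{-1}I-S^{-1}=G/\theta$. If $a$ and $b$ lie in prescribed unit intervals, then $Q$ lies in a prescribed interval of length two.

Apply (8) with $W=-b$. For every integer $j$ and unit interval $I$, the law $\mathcal N(\widehat X^n,\theta I)$ gives mass at most $c/n$ to

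$$
\mathcal K\cap\{\lfloor a-\tfrac12\log n\rfloor=j\}\cap\{b\in I\}.
$$

Lemma 2, averaged over $(U,L,M)$, then yields

$$
P(X^n\in\mathcal K,\ J=j,\ B\le t)\le ce^t/n .
$$

Replace $t$ by $t+\log P_J(j)$ and sum over the support of $J$. It follows that $V=B-\log P_J(J)$ satisfies the second condition of (9) with $\tau=\log n$. It satisfies the first because $V\ge B$. By (10) and (12),

$$
\rho\ge\mathbb EV-H(J)\ge\log n-\log\xi-c .
$$

Together with part 1, this is the lower bound in (6). ∎

### C. Achievability by Harmonic List Relabeling

Realize the source as $X=Y+Z$, where $Y\mid T=k\sim\mathcal N(\mu_k,\Sigma_k-\theta I)$ and $Z\sim\mathcal N(0,\theta I)$ is independent of $(T,Y)$. Let $F_{k^n}$ be the density of $X^n$ given $T^n=k^n$, and define

$$
\imath_1(x,k^n)=\log\frac{F_{k^n}(x)}{F(x)},\qquad\imath_2(x,k^n,y)=\log\frac{\varphi(x-y)}{F_{k^n}(x)} .
$$

Under the law of $(X^n,T^n,Y^n)$, each is a sum of $n$ i.i.d. terms of finite variance. Their means are $nR_1$ and $nR_2$, where $R_1=I(X;T)$ and $R_1+R_2=R(D)$.

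We nest two Poisson functional representations [4]. The common randomness consists of:

- a Poisson process $\{(T_i^n,s_i)\}_i$ with intensity $P_{T^n}\times\mathrm{Leb}_{(0,\infty)}$;
- for each $i$, a conditionally independent Poisson process $\{(Y_{ij}^n,t_{ij})\}_j$ with intensity $P_{Y^n|T^n=T_i^n}\times\mathrm{Leb}_{(0,\infty)}$.

The new ingredient is the selection rule in step 3.

> **Algorithm 1: Harmonic list relabeling**
>
> *Input:* a block $x$, a list size $\ell\ge1$, and the common randomness.
>
> 1. Rank the indices $i$ by increasing $s_i\exp(-\imath_1(x,T_i^n))$. Let $i_r$ have rank $r$, and call its value $\tilde s_r$.
> 2. For each $r\le\ell$, let $j_r$ minimize $t_{i_rj}\exp(-\imath_2(x,T_{i_r}^n,Y_{i_rj}^n))$ over $j$. Call the minimum $\tilde t_r$.
> 3. Choose $r^\star\le\ell$ to minimize $r\,\tilde t_r$, and set $(i^\star,j^\star)=(i_{r^\star},j_{r^\star})$.
> 4. Set $L=T^n_{i^\star}$, $M=(i^\star,j^\star)$ and $\widehat X^n=Y^n_{i^\star j^\star}$.

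*Proof of the upper bound in Theorem 1.* We first check exactness and then bound the two entropies.

*Exactness.* Fix $x$. By the Poisson mapping theorem, the rescaled first process has intensity $P_{T^n|X^n=x}\times\mathrm{Leb}$. The rescaled process attached to $i$ has intensity $P_{Y^n|X^n=x,T^n=T_i^n}\times\mathrm{Leb}$. Hence the following three families are independent:

- the pairs $(T^n_{i_r},Y^n_{i_rj_r})$, which are i.i.d. with law $P_{T^n,Y^n|X^n=x}$;
- the $\tilde s_r$, which are the arrival times of a unit-rate Poisson process;
- the $\tilde t_r$, which are i.i.d. unit exponentials.

The rank $r^\star$ depends only on the third family. Thus $(X^n,L,\widehat X^n)$ has the law of $(X^n,T^n,Y^n)$. The label is exact, and the distortion equals $nD$.

*The selected times.* Let $\kappa=\sum_{r=1}^\ell1/r$. The variable $r\tilde t_r$ is exponential with rate $1/r$, so their minimum $r^\star\tilde t_{r^\star}$ is exponential with rate $\kappa$. Also $\mathbb E[\tilde s_{r^\star}\mid r^\star]=r^\star$. Jensen's inequality gives

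$$
\mathbb E\log\tilde s_{r^\star}\le\mathbb E\log r^\star\le\log\ell,\qquad
\mathbb E\log\tilde t_{r^\star}\le-\mathbb E\log r^\star-\log\kappa .
$$

Write $s^\star=s_{i^\star}$ and $t^\star=t_{i^\star j^\star}$. Since $\log s^\star=\imath_1+\log\tilde s_{r^\star}$ and $\log t^\star=\imath_2+\log\tilde t_{r^\star}$,

$$
\mathbb E\log s^\star\le nR_1+\log\ell,\qquad\mathbb E\log(s^\star t^\star)\le nR(D)-\log\kappa. \tag{13}
$$

We have $\tilde s_1\le\tilde s_{r^\star}\le\tilde s_\ell$, and both $r^\star$ and $\kappa$ lie in $[1,\ell]$. Therefore $\log\tilde s_{r^\star}$ and $\log\tilde t_{r^\star}$ have second moments at most $c(1+\log^2\ell)$. If $\log\ell\le\sqrt n$, it follows that

$$
\mathbb E(\log s^\star-nR_1)^2+\mathbb E(\log t^\star-nR_2)^2\le cn. \tag{14}
$$

*Entropy.* For $k=1,2$, consider the probability density on $(0,\infty)$

$$
w_k(s)=\frac1{s\sqrt{2\pi n}}\exp\Bigl(-\frac{(\log s-nR_k)^2}{2n}\Bigr).
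$$

By Campbell's formula, both $\sum_iw_1(s_i)$ and $\sum_{i,j}w_1(s_i)w_2(t_{ij})$ have mean one. Given $U$, normalize these weights and use them as coding distributions for $i^\star$ and $(i^\star,j^\star)$. By Jensen's inequality, the expected logarithm of each normalizer is at most zero. Using (13) and (14),

$$
H(L\mid U)\le-\mathbb E\log w_1(s^\star)\le nR_1+\tfrac12\log n+\log\ell+c_1,
$$

$$
H(L,M\mid U)\le-\mathbb E\log\bigl[w_1(s^\star)w_2(t^\star)\bigr]\le nR(D)+\log n-\log\kappa+c_1,
$$

for some constant $c_1\ge1$.

For $\xi\ge2c_1$, take $\ell=\lfloor e^\zeta\rfloor$ with $\zeta=\min\{\xi/2,\sqrt n\}$. The first bound gives $\Delta\le\frac12\log n+\xi$. Since $\kappa\ge\log(\ell+1)\ge\zeta$, the second gives

$$
\rho\le\log n-\log\min\{\xi,\sqrt n\}+c_1+\log2 .\qquad∎
$$

**Remark 1 (Role of the hypotheses).** If $f$ is Gaussian, a constant label has $\Delta=0$, so part 1 fails. If (5) is dropped, we may use the entire message of an optimal code as the label, with model $\mathcal N(\widehat X^n,\theta I)$. Then $\Delta\le\rho=\frac12\log n+O(1)$, so part 2 fails. In that code the Gaussian stage does nothing.

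**Remark 2 (Successive refinement).** It is noted in [1] that GRM is successively refinable. The converse also limits refinement at finite blocklength. Let $D<D_1<d\lambda_{\min}$, and suppose that $(U,L)$ yields a coarse reconstruction $\widehat X_1^n$ with distortion at most $nD_1$. The models $\mathcal N(\widehat X_1^n,(D_1/d)I)$ satisfy (5) with $\eta=1-D/D_1$, and they give $\Delta\le H(L\mid U)-nR(D_1)$. Hence the fine layer can have redundancy $\frac12\log n+O(1)$ only if the coarse layer has redundancy $\Omega(\sqrt n)$.

## IV. Dithered Lattice Quantization as the Gaussian Stage

We now consider the implementation proposed in [1]. A *lattice relabeling code* first computes an arbitrary label $L$ from $(X^n,U)$. Each value of $(U,L)$ specifies a full-rank lattice in $\mathbb R^N$, a bounded fundamental cell, a vector $v$, and a symmetric filter $G$ with

$$
\eta I\preceq G\preceq(1-\eta)I. \tag{15}
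$$

The block is quantized with a uniform subtractive dither, and $M$ is the resulting lattice point. The dither is generated from further common randomness $U'$, independent of $(X^n,U)$. The decoder subtracts it to obtain $Y$ and outputs $\widehat X^n=v+GY$. An invertible pre-filter can be absorbed into the lattice, the cell and $G$.

The rate is $H(L,M\mid U,U')$. Thus the entropy coder is ideal and need not use a Gaussian model. No constraint is placed on the label overhead. Let $\rho_n^{\rm lat}$ be the infimum of the redundancy of these codes at distortion at most $nD$.

**Theorem 2 (Redundancy of lattice relabeling).** *Let $f$ be a non-Gaussian finite GMM, let $0<D/d<\lambda_{\min}$, and let $0<\eta\le\min\{1-\theta/\lambda_{\min},\,\theta/\lambda_{\max}\}$. For all $n\ge3$,*

$$
\log n-\log\log n-c\le\rho_n^{\rm lat}\le\log n+c .
$$

The proof uses two known facts about lattices.

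- Given $(U,L)$, we have $Y=X^n+E$, where $E$ is uniform on the reflected cell and independent of $X^n$. The entropy of $M$ given the dither is $h(Y)-h(E)$ [16].
- In every dimension $N$, some lattice has normalized second moment at most $1+O(1/N)$ times that of a ball [17]. This is needed only for the upper bound.

We also need a matrix form of the Shannon–Stam inequality. Write $\mathsf D(\cdot)$ for relative entropy with respect to $\mathcal N(0,I_N)$.

**Lemma 3 (Entropy contraction).** *Let $V_1,V_2$ be independent centered vectors with finite second moments, and let $0\preceq G\preceq I$. Then*

$$
\mathsf D\bigl(G^{1/2}V_1+(I-G)^{1/2}V_2\bigr)\le\|G\|\,\mathsf D(V_1)+\|I-G\|\,\mathsf D(V_2).
$$

*Proof.* See Appendix B. ∎

*Proof of Theorem 2.*

*Lower bound.* We show that a lattice code with small redundancy must have a nearly Gaussian label class. Condition on a value of $(U,L)$, and put

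$$
\mathcal L=h(Y)-h(E)-h(X^n)-\mathbb E\log\varphi(X^n-\widehat X^n).
$$

All terms are finite, because the conditional densities are bounded and have finite second moments. Since $h(X^n\mid U,L)=nh(X)-H(L\mid U)$, the average of $\mathcal L$ over $(U,L)$ is at most $\rho$.

Let $\bar X,\bar E,\bar Y$ be the centered vectors. Replacing the error $X^n-\widehat X^n$ by $\bar X-G\bar Y$ cannot increase $\mathcal L$. Set $S=\theta(I-G)^{-1}$ and

$$
V_1=S^{-1/2}\bar X,\qquad V_2=(G/\theta)^{1/2}\bar E,\qquad V_3=(GS^{-1})^{1/2}\bar Y .
$$

Then

$$
V_3=G^{1/2}V_1+(I-G)^{1/2}V_2,\qquad\frac{\bar X-G\bar Y}{\sqrt\theta}=(I-G)^{1/2}V_1-G^{1/2}V_2 .
$$

This transformation of $(V_1,V_2)$ is orthogonal, so

$$
\|\bar X-G\bar Y\|^2/\theta=\|V_1\|^2+\|V_2\|^2-\|V_3\|^2 .
$$

The scaling rule for differential entropy gives

$$
h(Y)-h(E)-h(X^n)=h(V_3)-h(V_2)-h(V_1)-\tfrac N2\log\theta .
$$

Combining these two identities with Lemma 3 and (15),

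$$
\mathcal L\ge\mathsf D(V_1)+\mathsf D(V_2)-\mathsf D(V_3)\ge\eta\,\mathsf D(V_1).
$$

Attach to the label the model $\mathcal N(\mathbb E[X^n\mid U,L],S)$. The code is now an $\eta$-active two-stage code with common randomness $(U,U')$. Its label overhead is the average of $\mathsf D(V_1)$, so $\Delta\le\rho/\eta$.

If $\rho>\log n$, there is nothing to prove. Otherwise, apply Theorem 1 with $\xi=\max\{c_0,\eta^{-1}\log n\}$.

*Upper bound.* Use the label of Algorithm 1 with $\ell=1$. It is exact, and $H(L\mid U)\le nR_1+\frac12\log n+c$. Given $L$, the block is Gaussian with some mean $m$ and covariance $S$. The filter $G=I-\theta S^{-1}$ satisfies (15) by the choice of $\eta$. Set $v=(I-G)m$.

Consider the uniform law on a Voronoi cell of normalized second moment $\mathsf g$. By the arithmetic-geometric mean inequality, its divergence from the Gaussian law with the same moments is at most $\frac N2\log(2\pi e\,\mathsf g)$. For the lattice of [17], Stirling's formula bounds this by $\frac12\log N+c$.

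The divergence is invariant under invertible linear maps. We may therefore transform the lattice and its cell so that $\operatorname{Cov}(E)=\theta G^{-1}$. Given $L$, the reconstruction error is then centered with covariance $\theta I$, and $Y$ has covariance $SG^{-1}$. The distortion equals $nD$, and the Gaussian maximum-entropy bound gives

$$
\begin{aligned}
H(M\mid L,U,U')&\le h(Y\mid L)-h(E\mid L)\\
&\le\tfrac12\mathbb E\log\det(S/\theta)+\tfrac12\log N+c\\
&=nR_2+\tfrac12\log N+c .
\end{aligned}
$$

Adding the label entropy completes the proof. ∎

**Remark 3 (Comparison with a Gaussian source).** For a single fully active Gaussian, the same lattice construction needs no label and has redundancy at most $\frac12\log n+O(1)$. Any departure from Gaussianity within the class of finite mixtures raises the coefficient to $1$. The constants depend on the mixture, so the blocklength at which this becomes visible can be large.

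## V. Conclusion and Future Work

For non-Gaussian mixtures in the interior of the fully active interval, we determined the trade-off between label overhead and total redundancy of $\eta$-active codes up to additive constants. Exact posterior labels attain the whole trade-off, so relaxing exactness or redesigning the Gaussian models changes only the constants. With the cheapest labels, the redundancy is asymptotically twice that of an unrestricted code, whatever the second stage. With the lattice stages of Section IV, the best redundancy is likewise twice the optimum, even when the label overhead is unconstrained.

Theorem 2 leaves a gap of $\log\log n$. It does not cover nonlinear decoders or labels that depend on the dither. Algorithm 1 is also not computationally efficient, and it remains open whether a structured two-stage code can reach redundancy $\frac12\log n$.

## Appendix A: Proof of Lemma 1

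We find a random line or plane along which the relevant functions expand distances by a factor of order $\sqrt n$.

Differentiating the mixture density gives

$$
\nabla\psi(x)=\mathbb E\bigl[\Sigma_T^{-1}(x-\mu_T)\mid X=x\bigr],
$$

$$
\nabla^2\psi(x)=\mathbb E\bigl[\Sigma_T^{-1}\mid X=x\bigr]-\operatorname{Cov}\bigl(\Sigma_T^{-1}(x-\mu_T)\mid X=x\bigr).
$$

Hence

$$
\|\nabla\psi(x)\|\le c(1+\|x\|),\qquad\|\nabla^2\psi(x)\|\le c(1+\|x\|^2). \tag{16}
$$

### A. Reduction to Bounded Means

If $\|m\|>2\sqrt{\beta n}$, Chebyshev's inequality in the direction of $m$ gives $P(\widetilde X\in\mathcal K)\le\theta/(\beta n)$. Both claims follow.

Otherwise, at most $\eta n/2$ of the blocks $m_i\in\mathbb R^d$ satisfy $\|m_i\|^2>8\beta/\eta$. Condition on the corresponding blocks of $\widetilde X$. At least $n/2$ independent blocks remain, and $W$ and $Q$ have the same form as functions of them. The Hessians of $q$ and $Q$ are replaced by principal submatrices. The trace of $G$ falls by at most $\eta N/2$.

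After renaming the number of blocks, it therefore suffices to prove the bounds without the event $\{\widetilde X\in\mathcal K\}$, assuming

$$
\max_i\|m_i\|^2\le8\beta/\eta,\qquad\operatorname{tr}G\ge\eta N/2 .
$$

We may also assume that $n$ is large. We treat (7) and (8) together. Let $\Phi_1=W$, $\Phi_2=Q$, and $\Phi=(\Phi_1,\dots,\Phi_k)$, where $k\in\{1,2\}$.

### B. Test Directions

Write $\widetilde X=m+\sigma(Z+Z')$, where $\sigma^2=\theta/2$ and $Z,Z'$ are independent standard Gaussian vectors in $\mathbb R^N$.

For $\mu\in\mathbb R^d$, consider the map $z\mapsto\mathbb E\nabla\psi(\mu+\sigma z+\sigma Z_1')$ on $\mathbb R^d$. Let $\chi_\mu$ be this map minus its orthogonal projection onto the affine maps, in $L^2$ of the standard Gaussian measure. By (16) and dominated convergence, $\mathbb E\|\chi_\mu(Z_1)\|^2$ is continuous in $\mu$.

This quantity is also positive. If it vanished, a Gaussian convolution of $\nabla\psi$ would be affine. Gaussian convolution fixes affine maps, and it is injective on functions of polynomial growth because its Fourier multiplier has no zeros. Thus $\nabla\psi$ would be affine and $f$ would be Gaussian, contrary to assumption.

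By compactness, there is a constant $\nu>0$ with $\mathbb E\|\chi_{m_i}(Z_i)\|^2\ge\nu$ for every $i$. Define

$$
v_1=\bigl(\chi_{m_i}(Z_i)\bigr)_{i\le n},\qquad v_2=Z,\qquad\gamma=\bigl(\nabla\psi(\widetilde X_i)-\mathbb E\nabla\psi(\widetilde X_i)\bigr)_{i\le n}.
$$

Their blocks are centered and independent across $i$. By (16), the blocks have uniformly bounded fourth moments.

The centered gradients $\Gamma_b=\nabla\Phi_b(\widetilde X)-\mathbb E\nabla\Phi_b(\widetilde X)$ are

$$
\Gamma_1=\gamma+\nabla^2q\,(\widetilde X-m),\qquad\Gamma_2=\theta^{-1}G(\widetilde X-m).
$$

### C. Nondegeneracy

Let $C$ be the $k\times k$ matrix with entries $C_{ab}=\langle v_a,\Gamma_b\rangle$. Every coordinate of $v_1$ is orthogonal to every affine function of $(Z,Z')$. Therefore

$$
\mathbb EC_{11}\ge\nu n,\qquad\mathbb EC_{12}=0,\qquad|\mathbb EC_{21}|\le cn,\qquad\mathbb EC_{22}=\frac\sigma\theta\operatorname{tr}G\ge\frac{\sigma\eta N}{2\theta}.
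$$

The matrix $\mathbb EC$ is triangular, and its inverse has entries of order at most $1/n$. Its least singular value is thus at least $3\delta n$ for a constant $\delta>0$.

Each $C_{ab}$ has variance at most $cn$. Indeed, $\langle v_a,\gamma\rangle$ is a sum of $n$ independent terms of bounded variance. The other terms have the form

$$
\sum_{i,j}v_{a,i}^{\mathsf T}H_{ij}(\widetilde X_j-m_j),\qquad\|H\|\le1/\theta .
$$

The summands with $i=j$ are independent. Two summands with $i\ne j$ are uncorrelated unless they have the same unordered index pair. The variance of the sum is consequently at most $c\|H\|_F^2\le cn$. By Chebyshev's inequality, $\|C-\mathbb EC\|\le\delta n$ with probability at least $1-c/n$.

The mean gradients may be arbitrarily large, so we project them out. Let $\Pi$ be the orthogonal projection onto the span of the vectors $\mathbb E\nabla\Phi_b(\widetilde X)$, $b\le k$, and put $u_a=v_a-\Pi v_a$. Then

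$$
\langle u_a,\nabla\Phi_b(\widetilde X)\rangle=C_{ab}-\langle\Pi v_a,\Pi\Gamma_b\rangle. \tag{17}
$$

The projection $\Pi$ is deterministic and has rank at most two. The vectors $v_a$ and $\Gamma_b$ are centered, and their covariance matrices have norm at most $c$. Hence $\mathbb E|\langle\Pi v_a,\Pi\Gamma_b\rangle|\le c$. By Markov's inequality, the matrix subtracted in (17) has norm at most $\delta n$ with probability at least $1-c/n$.

Chebyshev's inequality also gives $\|u_a\|^2\le\|v_a\|^2\le cn$ with probability at least $1-c/n$.

Let $\mathcal P=\operatorname{span}(u_1,\dots,u_k)$, which depends only on $Z$. When the three events above hold, the matrix (17) has least singular value at least $\delta n$. Writing $D\Phi$ for the Jacobian, we obtain a constant $\delta'>0$ such that

$$
\dim\mathcal P=k,\qquad\|D\Phi(\widetilde X)y\|\ge2\delta'\sqrt n\,\|y\|\quad\text{for all }y\in\mathcal P. \tag{18}
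$$

### D. Conditioning on a Line or Plane

Split $Z'=Z'_\parallel+Z'_\perp$ along $\mathcal P$ and its orthogonal complement. Let $\mathcal E$ be the event that (18) holds and

$$
\max_i\|\widetilde X_i\|\le n^{1/10},\qquad\|Z'_\parallel\|\le n^{1/10}.
$$

By the preceding estimates and Gaussian tail bounds, $P(\mathcal E^c)\le c/n$.

Condition on $(Z,Z'_\perp)$. Then $\widetilde X$ is an isotropic Gaussian vector, with variance $\sigma^2$ per coordinate, on a translate of $\mathcal P$. Let $x,x'$ be two points of this translate at which $\mathcal E$ holds. Their distance is at most $2\sigma n^{1/10}$. By (16), the Hessians of the $\Phi_b$ have norm at most $cn^{1/5}$ on the segment joining them. Taylor's formula and (18) give, for large $n$,

$$
\|\Phi(x')-\Phi(x)\|\ge\bigl(2\delta'\sqrt n-cn^{3/10}\bigr)\|x'-x\|\ge\delta'\sqrt n\,\|x'-x\|.
$$

Hence the points at which $\mathcal E$ holds and $\Phi$ lies in a given unit cube form a set of diameter at most $c/\sqrt n$. If this set is nonempty, the translate has dimension $k$, so the set has conditional probability at most $cn^{-k/2}$. Averaging and adding $P(\mathcal E^c)$ proves (7) and (8). ∎

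## Appendix B: Proof of Lemma 3

We follow the classical Fisher-information argument [18], [19]. Let $V_3=G^{1/2}V_1+(I-G)^{1/2}V_2$. For $a=1,2$, set

$$
V_a(t)=e^{-t}V_a+\sqrt{1-e^{-2t}}\,Z_a,
$$

with independent standard Gaussian vectors $Z_a$. Then $V_3(t)=G^{1/2}V_1(t)+(I-G)^{1/2}V_2(t)$ has the same form, started from $V_3$.

For $t>0$, let $\omega_a(t)$ be the relative score of $V_a(t)$. This is the gradient of the logarithm of its density with respect to $\mathcal N(0,I)$, evaluated at $V_a(t)$. Its mean is $\mathbb EV_a(t)=0$.

The matrix $\bigl[\,G^{1/2}\ \ (I-G)^{1/2}\,\bigr]$ has orthonormal rows. Integration by parts therefore gives

$$
\omega_3(t)=\mathbb E\bigl[G^{1/2}\omega_1(t)+(I-G)^{1/2}\omega_2(t)\bigm|V_3(t)\bigr].
$$

By Jensen's inequality and independence,

$$
\mathbb E\|\omega_3(t)\|^2\le\|G\|\,\mathbb E\|\omega_1(t)\|^2+\|I-G\|\,\mathbb E\|\omega_2(t)\|^2 .
$$

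Integrate over $t$ and use de Bruijn's identity, $\mathsf D(V_a)=\int_0^\infty\mathbb E\|\omega_a(t)\|^2\,dt$. ∎

## References

[1] W. Wang and D. Gündüz, "Rate-distortion theory of Gaussian mixtures via posterior label sampling," arXiv:2610.15549, 2026.

[2] P. Hedelin and J. Skoglund, "Vector quantization based on Gaussian mixture models," *IEEE Trans. Speech Audio Process.*, vol. 8, no. 4, 2000.

[3] B. Park, C. Park, Y. Park, and N. Lee, "PrismQuant: Rate-distortion-optimal vector quantization for Gaussian-mixture sources," arXiv:2605.15507, 2026.

[4] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, vol. 64, no. 11, 2018.

[5] S. M. Sriramu and A. B. Wagner, "Optimal redundancy in exact channel synthesis," in *Proc. IEEE ISIT*, 2024.

[6] G. Flamich, S. M. Sriramu, and A. B. Wagner, "The redundancy of non-singular channel simulation," arXiv:2501.14053, 2025.

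[7] S. Hill, F. Alajaji, T. Linder, and G. Flamich, "Rejection sampling is optimal for relative entropy coding," arXiv:2604.23076, 2026.

[8] G. Flamich, S. Hill, F. Alajaji, and T. Linder, "Functional information, optimal channel simulation and lossy source coding," arXiv:2611.20279, 2026.

[9] C. T. Li, "The optimal constant for one-shot channel simulation and strong functional representation lemma," arXiv:2611.13397, 2026.

[10] Z. Zhang, E.-H. Yang, and V. K. Wei, "The redundancy of source coding with a fidelity criterion, Part I: Known statistics," *IEEE Trans. Inf. Theory*, vol. 43, no. 1, 1997.

[11] Y. Fan, "Exact redundancy under average and almost-sure distortion constraints," arXiv:2611.19729, 2026.

[12] W. H. R. Equitz and T. M. Cover, "Successive refinement of information," *IEEE Trans. Inf. Theory*, vol. 37, no. 2, 1991.

[13] J. Yang and Z. Zhang, "The redundancy of multi-resolution coding for successively refinable sources," in *Proc. IEEE ISIT*, 2003.

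[14] A. No, A. Ingber, and T. Weissman, "Strong successive refinability and rate-distortion-complexity tradeoff," *IEEE Trans. Inf. Theory*, vol. 62, no. 6, 2016.

[15] Y. Polyanskiy, H. V. Poor, and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inf. Theory*, vol. 56, no. 5, 2010.

[16] R. Zamir and M. Feder, "Information rates of pre/post-filtered dithered quantizers," *IEEE Trans. Inf. Theory*, vol. 42, no. 5, 1996.

[17] O. Ordentlich, "The Voronoi spherical CDF for lattices and linear codes: New bounds for quantization and coding," arXiv preprint, 2025.

[18] N. M. Blachman, "The convolution inequality for entropy powers," *IEEE Trans. Inf. Theory*, vol. 11, no. 2, 1965.

[19] A. R. Barron, "Entropy and the central limit theorem," *Ann. Probab.*, vol. 14, no. 1, 1986.
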